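\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\MLeq}[1]{\stackrel{\mathrm{(#1)}}{\leq}}

\begin{document}

\title{A Short Proof of Secrecy Amplification for Distributed Encrypted
Sources with Correlated Keys using One Collision Count}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two correlated memoryless sources over finite fields are encrypted separately
by adding correlated memoryless keys, which are independent of the sources.
Santoso and Oohama proved that, for rates in a certain region, compressing the
ciphertexts with universal affine encoders makes both the decoding error and
the information leakage exponentially small. We give a short, self-contained
proof of their theorem, with the same exponents and smaller polynomial factors
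at every block length.

The proof counts the expected number of sequences in a permutation-invariant
set that collide with a given sequence under a pair of random linear maps. One
choice of the set gives reliability, and another gives security. The offsets
of the affine encoders may be arbitrary, so linear encoders suffice.
\end{abstract}

\section{Introduction}

\subsection*{Background}
When two terminals use one-time pads with correlated keys, their ciphertexts
can jointly leak information even if neither does so alone. Santoso and Oohama
\cite{SO18} proposed to repair such a system by passing each ciphertext through
an affine encoder. Their main theorem \cite[Theorem 1]{SO18} treats memoryless
sources and keys over finite fields, at rates high enough for Slepian--Wolf
decoding of the sources and low enough for extracting randomness from the keys.
It gives explicit exponential bounds on the error probability and the leakage,
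for one code that depends on neither distribution.

The proof in \cite{SO18} takes ten lemmas and three appendices, and analyzes
the two requirements separately. For reliability, it estimates the sizes of
three sets of competitors of a minimum entropy decoder. For security, it
randomizes the offsets of the encoders, computes their one-point and two-point
output probabilities, bounds the variance of the mass of each bin, and passes
from a $\chi^2$ distance to divergence.

\subsection*{Fundamental Idea: One Count for Reliability and Security}
Let $T$ be a joint type class with projections $T_1,T_2$, and let the encoders
be random linear maps into sets of sizes $M_1,M_2$. On average, the bin of a
given member of $T$ contains a fraction of $T$ that is at most
\[
\frac{1}{|T|}+\frac{1}{M_1|T_2|}+\frac{1}{|T_1|M_2}+\frac{1}{M_1M_2}.
\]
The first term is the member itself, and the last is the share of a perfectly
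balanced bin. Reliability asks that the first term dominate, which gives the
three Slepian--Wolf conditions. Security asks that the last term dominate,
which gives the three conditions on the keys. The count uses only the
permutation symmetry of $T$, so it also covers competitors of other types, and
hence a universal decoder.

This one count (Lemma \ref{lem:count}) replaces both analyses above. We need no
random offsets, no pairwise independence, no separate variance computation, no
conditional types, and no lower bound on the size of a type class. Beyond
elementary properties of entropy, everything used is proved below.

\subsection*{Related Works}
The closest work is \cite{SO18}. From it we keep the reduction of the leakage
to the entropy of the compressed keys, the splitting into type classes, and the
selection of a code by a normalized sum. Our comparisons refer to that text; we
have not examined the journal paper \cite{SO19}. The later paper \cite{OS21}
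relies on \cite{SO19} for its direct part. Oohama and Santoso \cite{OS26} give
a shorter security analysis for a single source, whose source encoder need not
be linear. That analysis still uses random offsets, two-point probabilities and
the lower bound on type classes, and does not treat two terminals.

Universal Slepian--Wolf coding by random linear maps is due to Csisz\'ar
\cite{Cs82}. Our decoder is a variant of his minimum entropy decoder, and
ranking candidates by the size of their class is a known device of universal
decoding; see, e.g., \cite{Me13}. Bounding the entropy of a hash value through
collisions is the method of Bennett et al.\ \cite{BBCM95} and Hayashi
\cite{Ha11}. Separate randomness extraction from correlated sources was
studied by Oohama \cite{Oo07}. Muramatsu and Miyake \cite{MM18} derive both
decodability and balanced bins from a collision property of the ensemble, by
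two different lemmas. Our contribution is only the simplification: stated for
permutation-invariant sets, one count yields both universal bounds of
\cite{SO18}.

\section{Preliminaries}

\noindent\textit{Sources and Keys: }
Let $\X_1,\X_2$ be finite fields, possibly different. Put
$\X:=\X_1\times\X_2$ and $d:=|\X|\ge4$, and identify $\X^n$ with
$\X_1^n\times\X_2^n$. The source $\bm X=(\bm X_1,\bm X_2)$ and the key
$\bm K=(\bm K_1,\bm K_2)$ are independent and have laws $P_X^n$ and $P_K^n$.
Here $P_X=P_{X_1X_2}$ and $P_K=P_{K_1K_2}$ are arbitrary distributions on $\X$.

\smallskip
\noindent\textit{Notation: }
Logarithms are to base $2$, and $[a]^+:=\max\{a,0\}$. The marginals of a
distribution $Q$ on $\X$ are $Q_1$ and $Q_2$. The index $3$ stands for both
terminals together; thus $Q_3:=Q$ and $R_3:=R_1+R_2$.

\subsection*{System Description}
Given rates $R_1,R_2>0$, put $m_i:=\lfloor nR_i/\log|\X_i|\rfloor$ for
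$i=1,2$. Terminal $i$ has an $n\times m_i$ matrix $A_i$ over $\X_i$ and an
offset $b_i\in\X_i^{m_i}$. It applies the affine encoder
$\varphi_i(z_i):=z_iA_i\oplus b_i$ to its ciphertext
$\bm X_i\oplus\bm K_i$. With $\phi(z):=(z_1A_1,z_2A_2)$ and $b:=(b_1,b_2)$,
the pair sent in public is
\begin{equation}
\widetilde C=\phi(\bm X)\oplus\phi(\bm K)\oplus b. \label{eq:cipher}
\end{equation}
The sink knows $\bm K$. It recovers $\phi(\bm X)$ by subtraction and applies a
decoder $\psi:\X_1^{m_1}\times\X_2^{m_2}\to\X^n$.

\subsection*{On Reliability and Security}
The two quantities to be bounded are
\[
p_{\rm e}:=\Pr[\psi(\phi(\bm X))\ne\bm X],\qquad
\Delta:=I(\widetilde C;\bm X).
\]

\section{Main Results}

For a distribution $Q$ on $\X$, write its two conditional entropies and its
joint entropy as
\[
h_1(Q):=H(Q)-H(Q_2),\quad h_2(Q):=H(Q)-H(Q_1),\quad h_3(Q):=H(Q).
\]
With $Q$ ranging over all distributions on $\X$, the exponents of \cite{SO18}
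are
\begin{align*}
F(R_1,R_2|P)&:=\min_{i=1,2,3}\ \min_Q\,
 \bigl\{[R_i-h_i(Q)]^++D(Q\|P)\bigr\},\\
G(R_1,R_2|P)&:=\min_{i=1,2,3}\ \min_Q\,
 \bigl\{[H(Q_i)-R_i]^++D(Q_i\|P_i)\bigr\}.
\end{align*}
The corresponding rate regions are
\begin{align*}
\mathcal R_{\rm sw}(P)&:=\{(R_1,R_2):R_i>h_i(P),\ i=1,2,3\},\\
\mathcal R_{\rm key}(P)&:=\{(R_1,R_2):R_i<H(P_i),\ i=1,2,3\}.
\end{align*}

\begin{theorem}\label{th:main}
Let $R_1,R_2>0$ and $n\ge1$, and put $L:=\max\{nR_3,\log{\rm e}\}$. There are
matrices $A_1,A_2$ and a decoder $\psi$ such that, for every offset $b$ and
every pair $(P_X,P_K)$, the system of Section II satisfies
\begin{align}
p_{\rm e}&\le 6d\,(n+1)^{2d}\,2^{-nF(R_1,R_2|P_X)},\label{eq:mainE}\\
\Delta&\le 6L\,(n+1)^{d}\,2^{-nG(R_1,R_2|P_K)}.\label{eq:mainS}
\end{align}
\end{theorem}

This contains the theorem of Santoso and Oohama, including its constants.

\begin{corollary}[{\cite[Theorem 1]{SO18}}]
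For any $R_1,R_2>0$ there is a sequence of affine encoders and decoders with
$(m_i/n)\log|\X_i|\le R_i$, $i=1,2$, such that for every $n$ and every
$(P_X,P_K)$ with
$(R_1,R_2)\in\mathcal R_{\rm sw}(P_X)\cap\mathcal R_{\rm key}(P_K)$,
\[
p_{\rm e}\le2^{-n[F(R_1,R_2|P_X)-\delta_{1,n}]},\qquad
\Delta\le2^{-n[G(R_1,R_2|P_K)-\delta_{2,n}]},
\]
where
\[
\delta_{1,n}:=\tfrac1n\log\bigl[24(n+1)^{3d}\bigr],\qquad
\delta_{2,n}:=\tfrac1n\log\bigl[6(\log{\rm e})(\log d)\,n(n+1)^{3d}\bigr].
\]
\end{corollary}

\begin{IEEEproof}
In \eqref{eq:mainE}, use $d\le(n+1)^d$. In \eqref{eq:mainS}, use
$L\le n\log d$, which holds because $R_3<H(P_K)\le\log d$ and
$1<\log{\rm e}<2\le\log d$.
\end{IEEEproof}

\section{Proof of the Main Result}

Fix $n,R_1,R_2$. Put $M_i:=|\X_i|^{m_i}$ for $i=1,2$, and $M_3:=M_1M_2$.
Rounding $m_i$ down loses at most a factor $|\X_i|$ in $M_i$, so
\begin{equation}
2^{nR_i}/d\le M_i\le2^{nR_i},\qquad i=1,2,3. \label{eq:M}
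\end{equation}

\subsection{Type Classes and the Exponents}

A \emph{type class} $T\subseteq\X^n$ is the set of all rearrangements of one
sequence. Its \emph{type} $Q$ is the empirical distribution of that sequence.
The number $N$ of type classes is at most $(n+1)^d$. For $i=1,2$, the
projection $T_i:=\{z_i:z\in T\}$ is the type class in $\X_i^n$ of type $Q_i$.
Put $T_3:=T$ and
\[
t_1:=\frac{|T|}{|T_2|},\qquad t_2:=\frac{|T|}{|T_1|},\qquad t_3:=|T|.
\]
We attach to $T$ two positive numbers, which do not depend on $P_X$ or $P_K$:
\[
\alpha_T:=\max_{i=1,2,3}\min\Bigl\{1,\frac{t_i}{M_i}\Bigr\},\qquad
\beta_T:=\max_{i=1,2,3}\min\Bigl\{1,\frac{M_i}{|T_i|}\Bigr\}.
\]

\begin{lemma}\label{lem:types}
For every type class $T$ and every distribution $P$ on $\X$,
\[
P^n(T)\,\alpha_T\le d\,2^{-nF(R_1,R_2|P)},\qquad
P^n(T)\,\beta_T\le2^{-nG(R_1,R_2|P)}.
\]
\end{lemma}

\begin{IEEEproof}
Let $Q$ be the type of $T$. Under $P_i^n$, each member of $T_i$ has probability
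$\prod_xP_i(x)^{nQ_i(x)}$. Hence, for $i=1,2,3$,
\begin{equation}
P^n(T)\le P_i^n(T_i)=|T_i|\,2^{-n[H(Q_i)+D(Q_i\|P_i)]}. \label{eq:prob}
\end{equation}
The case $P=Q$ gives $|T|2^{-nH(Q)}\le|T_i|2^{-nH(Q_i)}\le1$. Therefore
$t_i\le2^{nh_i(Q)}$ and $|T_i|\le2^{nH(Q_i)}$, and so
$P^n(T)\le2^{-nD(Q\|P)}$. Together with \eqref{eq:M} and \eqref{eq:prob},
these bounds yield
\begin{align*}
P^n(T)\min\{1,t_i/M_i\}
&\le d\,2^{-n\{[R_i-h_i(Q)]^++D(Q\|P)\}},\\
P^n(T)\min\{1,M_i/|T_i|\}
&\le\min\{|T_i|,M_i\}\,2^{-n[H(Q_i)+D(Q_i\|P_i)]}
\le2^{-n\{[H(Q_i)-R_i]^++D(Q_i\|P_i)\}}.
\end{align*}
Now take the maximum over $i$.
\end{IEEEproof}

\subsection{Upper Bounds on $p_{\rm e}$ and $\Delta$}

For a fixed code and $Z$ uniform on $T$, put
\[
e_T:=\Pr[\psi(\phi(Z))\ne Z],\qquad s_T:=\log M_3-H(\phi(Z)).
\]
Note that $0\le e_T\le1$ and $0\le s_T\le\log M_3\le L$. Given its type class,
a memoryless sequence is uniform on that class. Consequently
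\begin{align}
p_{\rm e}&=\sum_TP_X^n(T)\,e_T,\label{eq:splitE}\\
\Delta&=H(\widetilde C)-H(\widetilde C|\bm X)
\MLeq{a}\log M_3-H(\phi(\bm K))
\MLeq{b}\sum_TP_K^n(T)\,s_T.\label{eq:splitS}
\end{align}
Step (a) uses \eqref{eq:cipher}, the independence of $\bm X$ and $\bm K$, and
the fact that $\widetilde C$ takes at most $M_3$ values. Step (b) holds because
conditioning on the type class of $\bm K$ cannot increase entropy.

\subsection{Random Coding and the Collision Count}

\noindent\underline{\it Encoders:}
Draw all entries of $A_1$ and $A_2$ independently and uniformly, and let $\E$
denote the average over this choice. If $w_i\ne z_i$, then
$(w_i\ominus z_i)A_i$ is uniform on $\X_i^{m_i}$. Thus $w_iA_i=z_iA_i$ with
probability $1/M_i$.

\smallskip
\noindent\underline{\it Decoder:}
Let $\psi(y)$ be a sequence in $\phi^{-1}(y)$ whose type class has the fewest
elements. Ties, and values $y$ outside the image of $\phi$, are handled by any
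fixed rule.

\smallskip
\noindent\underline{\it Collision Count:}
For $z\in\X^n$ and $S\subseteq\X^n$, put
\[
c(z,S):=\bigl|\{w\in S:\ w\ne z,\ \phi(w)=\phi(z)\}\bigr|.
\]

\begin{lemma}\label{lem:count}
If $S$ is a union of type classes and $z$ lies in the type class $T$, then
\[
\E[c(z,S)]\le|S|\left(\frac1{M_1|T_2|}+\frac1{|T_1|M_2}+\frac1{M_1M_2}\right).
\]
\end{lemma}

\begin{IEEEproof}
The set $S$ is invariant under permutations of the $n$ positions. So, for
$i=1,2$, all words of $T_i$ occur equally often as the $i$th component of a
member of $S$, and at most $|S|/|T_i|$ members $w$ have $w_i=z_i$. A sequence
$w\ne z$ satisfies $\phi(w)=\phi(z)$ with probability $1/M_1$ if $w_2=z_2$,
with probability $1/M_2$ if $w_1=z_1$, and with probability $1/(M_1M_2)$
otherwise. Sum over $w$.
\end{IEEEproof}

\begin{lemma}\label{lem:avg}
For every type class $T$, we have $\E[e_T]\le3N\alpha_T$ and
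$\E[s_T]\le3L\beta_T$.
\end{lemma}

\begin{IEEEproof}
For the first bound, let $S$ be the union of all type classes with at most
$|T|$ elements, so that $|S|\le N|T|$. A sequence $z\in T$ is decoded wrongly
only if $c(z,S)\ge1$. Lemma \ref{lem:count} and $e_T\le1$ give
\[
\E[e_T]\le\min\Bigl\{1,\ N\sum_{i=1}^3\frac{t_i}{M_i}\Bigr\}\le3N\alpha_T.
\]

For the second bound, take $S=T$. For $z\in T$ and $Z$ uniform on $T$, the
variable $\phi(Z)$ takes the value $\phi(z)$ with probability
$(1+c(z,T))/|T|$. By the definition of entropy,
\[
s_T=\frac1{|T|}\sum_{z\in T}\log u_z,\qquad\text{where }
u_z:=M_3\,\frac{1+c(z,T)}{|T|}.
\]
Lemma \ref{lem:count} gives
$\E[u_z]\le M_3/|T|+M_2/|T_2|+M_1/|T_1|+1$. Since
$\log u\le(u-1)\log{\rm e}$, and since $s_T\le L$ and $\log{\rm e}\le L$,
\[
\E[s_T]\le L\min\Bigl\{1,\ \sum_{i=1}^3\frac{M_i}{|T_i|}\Bigr\}\le3L\beta_T.
\]
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:main}}

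\begin{IEEEproof}
By Lemma \ref{lem:avg},
\[
\E\left[\sum_T\Bigl(\frac{e_T}{3N\alpha_T}+\frac{s_T}{3L\beta_T}\Bigr)\right]
\le2N.
\]
Fix $A_1,A_2$ for which the sum inside the brackets is at most $2N$. This
choice does not involve $P_X$, $P_K$ or $b$. All terms are nonnegative, so
$\sum_Te_T/\alpha_T\le6N^2$ and $\sum_Ts_T/\beta_T\le6LN$. Inserting
Lemma \ref{lem:types} into \eqref{eq:splitE} and \eqref{eq:splitS}, we obtain,
for every $(P_X,P_K)$ and every $b$,
\begin{align*}
p_{\rm e}&\le d\,2^{-nF(R_1,R_2|P_X)}\sum_T\frac{e_T}{\alpha_T}
\le6dN^2\,2^{-nF(R_1,R_2|P_X)},\\
\Delta&\le2^{-nG(R_1,R_2|P_K)}\sum_T\frac{s_T}{\beta_T}
\le6LN\,2^{-nG(R_1,R_2|P_K)}.
\end{align*}
As $N\le(n+1)^d$, this proves \eqref{eq:mainE} and \eqref{eq:mainS}.
\end{IEEEproof}

\end{document}
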